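# Directional derivatives of the optimal value in linearly constrained quadratic programming on Hilbert spaces without the Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study possibly nonconvex quadratic programs with finitely many linear constraints on a Hilbert space, all of whose data are perturbed along a ray. If the unperturbed optimal value is finite, then its directional derivative exists in $[-\infty,+\infty]$ in every direction. No Legendre property, constraint qualification, recession condition or existence of solutions is needed. The derivative is $-\infty$ exactly when the value jumps downwards, and analogous statements hold at every order. Under the Slater condition, and with a finite index assumption on the perturbed form, we determine exactly when the classical min–max formula is valid. The existence result fails if one convex quadratic constraint is allowed.

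**Keywords.** Quadratic programming, Hilbert spaces, Legendre form, optimal value function, directional derivative, curve selection.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal L_s(\mathcal H)$ be the space of bounded self-adjoint operators on it, and give $\Omega=\mathcal L_s(\mathcal H)\times\mathcal H^{m+1}\times\mathbb R^m$ the maximum norm. Each $\omega=(T,c_0,\dots,c_m,\alpha_1,\dots,\alpha_m)\in\Omega$ defines the problem

$$
\begin{cases}\min\ f(x,\omega):=\frac12\langle x,Tx\rangle+\langle c_0,x\rangle\\ \text{s.t. } g_i(x,\omega):=\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,m.\end{cases}\tag{$QP_\omega$}
$$

We write $F(\omega)$ for its feasible set, $\varphi(\omega)\in[-\infty,+\infty]$ for its optimal value and $\mathrm{Sol}(QP_\omega)$ for its solution set, with $\inf\emptyset=+\infty$. The Lagrangian is $L(x,\lambda,\omega)=f(x,\omega)+\sum_i\lambda_ig_i(x,\omega)$, and $\Lambda(x,\omega)$ is the set of Lagrange multipliers at $x$. Fix

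$$
\omega_0=(T_0,c_0,\dots,c_m,\alpha_1,\dots,\alpha_m),\qquad d=(S,e_0,\dots,e_m,\beta_1,\dots,\beta_m),\qquad \omega_t=\omega_0+td.
$$

We ask whether the limit

$$
\varphi'(\omega_0,d)=\lim_{t\downarrow0}\frac{\varphi(\omega_t)-\varphi(\omega_0)}t
$$

exists, and whether it is given by the classical formula

$$
\varphi'(\omega_0,d)=\Phi(d),\qquad\text{where }\ \Phi(d):=\inf_{x\in \mathrm{Sol}(QP_{\omega_0})}\ \sup_{\lambda\in\Lambda(x,\omega_0)}L(x,\lambda,d).\tag{1}
$$

Here $L(x,\lambda,d)=D_\omega L(x,\lambda,\omega_0)d$, because $L$ is linear in $\omega$.

For indefinite quadratic programs in $\mathbb R^n$, sufficient conditions for (1) were given by Tam [12]. The closest earlier result is the extension of his theorem by Dong, Huyen and Thang [5, Theorem 3.1]. They obtain (1) when $\langle x,T_0x\rangle$ is a Legendre form and the following hold:

- (i) (Slater condition) there is $\bar x$ with $g_i(\bar x,\omega_0)<0$ for all $i$;
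- (ii) $\langle v,T_0v\rangle>0$ for every nonzero $v$ in the cone $0^+F=\{v:\langle c_i,v\rangle\le0,\ i=1,\dots,m\}$;
- (iii) (their assumption (A)) $\liminf t_n^{-1}\langle x_n-x_0,T_0(x_n-x_0)\rangle\ge0$ for solutions $x_n$ of $(QP_{\omega_{t_n}})$ approaching a solution $x_0$.

The general theory for perturbed constraints, due to Gauvin and Dubeau [6], Janin [8] and Bonnans and Shapiro [3, Section 4.3], also rests on constraint qualifications and on compactness of perturbed solutions. Bai and Ye [2] use directional versions of such hypotheses in finite dimensions. Mao and Ye [11] use directional versions to estimate subdifferentials of the value function in Asplund spaces.

Existence of the limit in the extended sense is known without such hypotheses in special cases. If $\dim\mathcal H<\infty$, then $t\mapsto\varphi(\omega_t)$ is semialgebraic. If only the objective is perturbed, it is concave. Neither argument covers moving constraints in infinite dimensions. For compact $T_0$, for instance, solutions may fail to exist and minimizing sequences may be unbounded.

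We prove that $\varphi'(\omega_0,d)$ exists in $[-\infty,+\infty]$ as soon as $\varphi(\omega_0)$ is finite (Theorem 3.1). Under (i), and when a solution exists, the derivative is finite if and only if $\varphi$ is lower semicontinuous at $\omega_0$ along the ray. Under (i) and a finite index assumption, we characterize the validity of (1) (Theorem 3.2). The theorem of [5] follows, with (iii) removed (Corollary 3.2).

The main tool is a curve selection lemma for pencils of quadratic forms, which produces rational curves. Several of its ingredients have classical sources. Ordering rational functions by their eventual sign is the idea of Jeroslow's asymptotic linear programming [9]. The elimination in Lemma 2.1 resembles Kronecker's reduction of matrix pencils. The induction over faces in Lemma 2.2 is modelled on the theory of copositive matrices [4]. The behaviour of Stieltjes transforms and of the generalized Nevanlinna functions of Kreĭn and Langer [10] suggested Theorem 3.1, although the proofs do not use that theory.

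Section 2 contains the lemmas, Section 3 the main results and examples, and Section 4 the conclusions.

## 2. Lemmas

Quadratic forms are assumed continuous, and we identify an operator $T$ with the form $\langle x,Tx\rangle$. A form $q$ on a Hilbert space $X$ is a *Legendre form* if it is weakly lower semicontinuous and if $x_n\rightharpoonup x$ and $q(x_n)\to q(x)$ together imply $x_n\to x$. Equivalently, $q$ is the sum of an elliptic form and a form of finite rank ([7], [3, Proposition 3.79]). In other words,

$$
q(x)\ge\gamma\|x\|^2-|Yx|^2\quad\text{for some }\gamma>0\text{ and some continuous linear }Y:X\to\mathbb R^l .\tag{2}
$$

We use two consequences.

- **(L1)** The Legendre property is preserved by restriction to a closed subspace, by adding products of continuous linear functionals, and by perturbations of small norm. In finite dimensions every form is Legendre.
- **(L2)** If $q$ is Legendre, $u_n\rightharpoonup u$, $\|u_n\|\to1$ and $\limsup q(u_n)\le0$, then $u\neq0$ and $q(u)\le0$.

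"For small $t$" means for all $t$ in some interval $(0,\delta)$. A *rational curve* in $X$ is a finite sum $x(t)=\sum r_j(t)x_j$, where $x_j\in X$ and the $r_j$ are real rational functions. A rational function has constant sign for small $t$. A rational curve either has *no pole*, so that $x(t)=x+th+O(t^2)$, or has the form $t^{-k}(v+tw+O(t^2))$ with an integer $k\ge1$ and $v\ne0$.

We consider sequences $t_n\downarrow0$ and $\mu_n\in\mathbb R$ of two types. To each type we attach a function $\rho_\kappa$, where $\kappa>0$:

$$
\text{(I)}\quad \mu_n/t_n\to-\infty,\quad \rho_\kappa(t)=-1/\kappa;\qquad\qquad\text{(II)}\quad \mu_n/t_n\to0,\quad\rho_\kappa(t)=\kappa t^2 .
$$

In the next two lemmas, $X$ is a Hilbert space and $q_t=q_0+tq'$ is a pencil of quadratic forms on $X$, with symmetric bilinear forms $b_t=b_0+tb'$. We assume that **$q_\tau$ is Legendre for some $\tau>0$**. Further, $\zeta:X\to\mathbb R$ and $A_t=A_0+tA':X\to\mathbb R^p$ are continuous and linear, with $p\ge0$.

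**Lemma 2.1.** *Let $(t_n,\mu_n)$ be of type (I) or (II), and let $x_n\in\ker A_{t_n}$ satisfy*

$$
q_{t_n}(x_n)<\mu_n\,\zeta(x_n)^2.\tag{3}
$$

*Then there are $\kappa>0$ and a rational curve such that, for small $t$, we have $x(t)\in\ker A_t$ and*

$$
q_t(x(t))<\rho_\kappa(t)\,\zeta(x(t))^2.\tag{4}
$$

*Proof.* We use induction on $p$. The induction hypothesis is needed only in Steps 1 and 5, whose cases do not occur when $p=0$.

*Step 1: reduction to surjective $A_0$.* Suppose that $y\cdot A_0=0$ for some $y\in\mathbb R^p$ with $y_j\ne0$. Then $y\cdot A_t=t\,y\cdot A'$. For $t>0$, the $j$-th equation of the system $A_tx=0$ may therefore be replaced by $y\cdot A'x=0$. We restrict everything to the closed subspace $\ker(y\cdot A')$ and apply the induction hypothesis to the other $p-1$ equations.

So assume that $A_0$ has a right inverse $R:\mathbb R^p\to X$. Choose $\delta>0$ such that $A_tR$ is invertible for $0\le t<\delta$, and set

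$$
\Pi_t=I-R(A_tR)^{-1}A_t,\qquad Q(x)=q'(x)-2b_0(x,RA'x).
$$

Then $\Pi_t$ is a projection onto $\ker A_t$, and each $\Pi_tx$ is a rational curve with no pole. For $u\in\ker A_0$ we have $\Pi_tu=u-tRA'u+O(t^2)$. Hence

$$
q_t(\Pi_tu)=q_0(u)+tQ(u)+O(t^2),\qquad \zeta(\Pi_tu)=\zeta(u)+O(t).\tag{5}
$$

If $q_0(u)<0$ for some $u\in\ker A_0$, then $\Pi_tu$ satisfies (4) for large $\kappa$. We may thus assume that $q_0\ge0$ on $\ker A_0$.

*Step 2: normalization.* Let $N$ be the closed subspace of all $u\in\ker A_0\cap\ker A'\cap\ker\zeta$ such that $b_t(u,\Pi_tx)=0$ for all $x\in X$ and $t\in(0,\delta)$. For such $t$ we have $N\subset\ker A_t$. Adding an element of $N$ to a point of $\ker A_t$ changes neither $q_t$ nor $\zeta$. So we may assume that $x_n\in N^\perp$.

By (3), $x_n\neq0$. After scaling and passing to a subsequence, $\|x_n\|=1$ and $x_n\rightharpoonup u\in N^\perp$.

*Step 3: the limit $u$.* Put $u_n=x_n+t_nRA'x_n$. Then $u_n\in\ker A_0$, $u_n\rightharpoonup u$, $\|u_n\|\to1$, and

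$$
q_{t_n}(x_n)=q_0(u_n)+t_nQ(u_n)+O(t_n^2).
$$

The form $\widetilde Q=Q+q_0/\tau=q_\tau/\tau-2b_0(\cdot,RA'\cdot)$ is Legendre by (L1). Dividing (3) by $t_n$ gives

$$
\Big(\frac1{t_n}-\frac1\tau\Big)q_0(u_n)+\widetilde Q(u_n)+\Big(-\frac{\mu_n}{t_n}\Big)\zeta(x_n)^2\le O(t_n).
$$

For large $n$ the first term is nonnegative. The second is bounded. The third is eventually nonnegative in type (I) and tends to $0$ in type (II). It follows that $\limsup\widetilde Q(u_n)\le0$ and $q_0(u_n)\to0$. In type (I) it also follows that $\zeta(u)=0$.

By (L2), $u\ne0$ and $\widetilde Q(u)\le0$. On $\ker A_0$ the form $q_0$ is convex, hence weakly lower semicontinuous. Thus $q_0(u)=0$ and $Q(u)\le0$.

If $\zeta(u)\ne0$, the type is (II), and (5) shows that $\Pi_tu$ satisfies (4) for large $\kappa$. If $\zeta(u)=0$ and $Q(u)<0$, then (5) gives (4) for either type. There remains the case

$$
q_0(u)=Q(u)=\zeta(u)=0 .
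$$

*Step 4: the case $A'u=0$.* Here $u\in\ker A_t$ and $q_t(u)=tQ(u)=0$ for all $t$. Since $u\notin N$, there is $x\in X$ for which the rational function $r(t)=b_t(u,\Pi_tx)$ is not identically zero. For $K>0$ put $x(t)=\Pi_tx-Kr(t)^{-1}u\in\ker A_t$. Then

$$
q_t(x(t))=q_t(\Pi_tx)-2K,\qquad\zeta(x(t))=\zeta(\Pi_tx).
$$

As $\Pi_tx$ is bounded for small $t$, inequality (4) holds with $\kappa=1$ when $K$ is large.

*Step 5: the case $A'u\ne0$.* Since $q_0\ge0$ on $\ker A_0$ and $q_0(u)=0$, the functional $b_0(u,\cdot)$ vanishes on $\ker A_0$. So $b_0(u,x)=\lambda\cdot A_0x$ for some $\lambda\in\mathbb R^p$. Put $h(x)=b'(u,x)-\lambda\cdot A'x$. The equality $Q(u)=0$ reads $q'(u)=2\lambda\cdot A'u$. Therefore

$$
q_t(u)=2t\,h(u),\qquad b_t(u,x)=t\,h(x)\quad\text{for }x\in\ker A_t.\tag{6}
$$

Choose $y\in\mathbb R^p$ with $y\cdot A'u=1$, and write $x=z+\xi u$ with $z\in u^\perp$. Then $A_tx=A_tz+t\xi A'u$. Hence $A_tx=0$ if and only if

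$$
t\xi=-y\cdot A_tz\qquad\text{and}\qquad\bar A_tz:=A_tz-(y\cdot A_tz)A'u=0 .
$$

In that case (6) gives $q_t(z)=q_t(x)-2t\xi h(x)+2t\xi^2h(u)=q_t(x)-2t\xi h(z)$. Consequently

$$
q_t(x)=\bar q_t(z):=q_t(z)-2(y\cdot A_tz)h(z),\qquad\zeta(x)=\zeta(z).
$$

Both $\bar q_t$ and $\bar A_t$ are affine in $t$, and $\bar q_\tau$ is Legendre on $u^\perp$ by (L1). Moreover, $\bar A_t$ takes its values in $y^\perp\cong\mathbb R^{p-1}$. The components in $u^\perp$ of the points $x_n$ satisfy the hypotheses for these data. The induction hypothesis yields a curve $z(t)$, and $x(t)=z(t)-t^{-1}(y\cdot A_tz(t))u$ is the required curve. □

**Lemma 2.2.** *Let $B_t=B_0+tB':X\to\mathbb R^r$ be continuous and linear. Lemma 2.1 remains true when $\ker A_t$ is replaced, in both hypothesis and conclusion, by*

$$
C_t=\{x:A_tx=0,\ B_tx\le0\}.
$$

*Proof.* We use induction on $r$, for all $p$ at once. The case $r=0$ is Lemma 2.1.

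Let $r\ge1$. Lemma 2.1 gives a rational curve $y(t)\in\ker A_t$ satisfying (4). Put $\mu_n'=\max\{\mu_n,\rho_\kappa(t_n)\}$. This sequence has the same type as $\mu_n$. For large $n$, the form $G_n=q_{t_n}-\mu_n'\zeta^2$ is negative at both $x_n$ and $y(t_n)$.

After passing to a subsequence and possibly replacing $y$ by $-y$, the bilinear form of $G_n$ is nonpositive at $(x_n,y(t_n))$. Then $G_n<0$ on the whole segment $[x_n,y(t_n)]\subset\ker A_{t_n}$.

Suppose that $y(t_n)\in C_{t_n}$ for infinitely many $n$. The components of $B_ty(t)$ are rational, so they are nonpositive for small $t$, and $y$ is the required curve.

Otherwise, for large $n$, let $z_n$ be the last point of the segment that lies in $C_{t_n}$. Some component of $B_{t_n}z_n$ vanishes, and along a subsequence it is always the same one. Turn that inequality into an equation and apply the induction hypothesis to $(z_n,\mu'_n)$. □

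We return to $(QP_\omega)$. A rational curve is *feasible* if $x(t)\in F(\omega_t)$ for small $t$.

**Lemma 2.3.** *Let $t_n\downarrow0$ and $x_n\in F(\omega_{t_n})$.*

*a) A feasible rational curve exists.*

*b) Suppose that $T_0+\tau S$ is Legendre for some $\tau>0$. Let $P$ be a real polynomial, $j\ge0$ an integer, and $(t_n,\mu_n)$ of type (I) or (II). If $f(x_n,\omega_{t_n})<P(t_n)+\mu_nt_n^{2j}$ for all $n$, then there are $\kappa>0$ and a feasible rational curve with*

$$
f(x(t),\omega_t)<P(t)+\rho_\kappa(t)\,t^{2j}\quad\text{for small }t.\tag{7}
$$

*Proof.* We homogenize the constraints as

$$
-\xi_0\le0,\qquad\langle c_i+te_i,y\rangle+(\alpha_i+t\beta_i)\xi_0\le0,\quad i=1,\dots,m.\tag{8}
$$

a) Let $V$ be a finite-dimensional complement of the common kernel of the functionals $\langle c_i,\cdot\rangle$ and $\langle e_i,\cdot\rangle$. We may assume that $x_n\in V$. Apply Lemma 2.2 on $V\times\mathbb R$ to (8) and the points $(x_n,1)$, with $q_t=-\xi_0^2$, $\zeta=0$ and $\mu_n=0$. The resulting curve has $\xi_0(t)>0$, so $y(t)/\xi_0(t)$ is feasible.

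b) Write $P(t)=\sum_{i=0}^Mp_it^i$ with $M\ge j$. On $\mathcal H\times\mathbb R^{M+1}$ impose (8) and the equations $\xi_i=t\xi_{i-1}$ for $1\le i\le M$. Set $\zeta=\xi_j$ and

$$
q_t(y,\xi)=\tfrac12\langle y,(T_0+tS)y\rangle+\xi_0\langle c_0+te_0,y\rangle-\xi_0\sum_{i=0}^Mp_i\xi_i .
$$

The form $q_\tau$ is Legendre by (2) and (L1). The points $(x_n,1,t_n,\dots,t_n^M)$ satisfy the constraints and (3). Let $(y(t),\xi(t))$ be the curve given by Lemma 2.2.

If $\xi_0\not\equiv0$, then $x(t)=y(t)/\xi_0(t)$ is feasible, and dividing (4) by $\xi_0(t)^2$ gives (7).

If $\xi_0\equiv0$, then $\xi\equiv0$. For small $t$, the vector $y(t)$ is then a recession direction of $F(\omega_t)$, and $\langle y(t),(T_0+tS)y(t)\rangle<0$. Take a feasible curve $\tilde x(t)$ from a). For an integer $K$, the curve $x(t)=\tilde x(t)+t^{-K}y(t)$ is feasible, and

$$
f(x(t),\omega_t)=r_0(t)+t^{-K}r_1(t)+t^{-2K}r_2(t).
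$$

Here the rational functions $r_i$ do not depend on $K$, and $r_2(t)<0$ for small $t$. So (7) holds for large $K$. □

The next lemma removes the Legendre assumption. The *index* of a form is the supremum of the dimensions of the subspaces on which it is negative definite. We call $d$ *admissible* if $T_0+\sigma S$ has finite index for some $\sigma>0$. By (2), Legendre forms have finite index. So do all nonnegative forms.

**Lemma 2.4.** *Let $\varphi(\omega_0)$ be finite.*

*a) If $\varphi(\omega_t)$ is finite for some $t>0$, then $d$ is admissible. If $d$ is not admissible, then either $\varphi(\omega_t)=+\infty$ for small $t$, or $\varphi(\omega_t)=-\infty$ for small $t$.*

*b) If $d$ is admissible, there are $\tau>0$ and a continuous linear map $Y:\mathcal H\to\mathbb R^l$ such that, for all $x$,*

$$
\langle x,(T_0+tS)x\rangle+|Yx|^2\ge0\quad(0\le t\le2\tau),\qquad|\langle c_i,x\rangle|,\ |\langle e_i,x\rangle|\le|Yx|\quad(0\le i\le m).\tag{9}
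$$

*c) For such $\tau$ and $Y$, let $\widehat{\mathcal H}$ be the Hilbert space obtained from $\mathcal H$ and the seminorm*

$$
\|x\|_*^2=\langle x,(T_0+\tau S)x\rangle+2|Yx|^2
$$

*by factoring out its kernel and completing. All forms and functionals in $\omega_0$ and $d$ extend continuously to $\widehat{\mathcal H}$. The extension of $T_0+\tau S$ is Legendre. For every $t$, the extended problem has optimal value $\varphi(\omega_t)$.*

*Proof.* a) Suppose that the index of $T_0+tS$ exceeds $m$. Then there is $v$ with $\langle v,(T_0+tS)v\rangle<0$ and $\langle c_i+te_i,v\rangle=0$ for $i=1,\dots,m$. So $\varphi(\omega_t)=-\infty$ unless $F(\omega_t)=\emptyset$. By Lemma 2.3 a), $F(\omega_t)$ is either empty for small $t$ or nonempty for small $t$. This proves a). The same argument at $t=0$ shows that $T_0$ has index at most $m$.

b) Let $q$ be a form of finite index $k$, with bilinear form $b$. Choose $v_1,\dots,v_k$ with $b(v_i,v_j)=-\delta_{ij}$. The vector $x'=x+\sum b(x,v_i)v_i$ is $b$-orthogonal to every $v_i$. By maximality of $k$,

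$$
0\le q(x')=q(x)+\sum b(x,v_i)^2 .
$$

Apply this to $T_0$ and to $T_0+\sigma S$, and put $\tau=\sigma/2$. Let the components of $Y$ be the resulting functionals together with all $\langle c_i,\cdot\rangle$ and $\langle e_i,\cdot\rangle$. The first inequality in (9) holds for $t=0$ and $t=2\tau$, hence also in between.

c) Let $G_0,G_1\ge0$ be the forms in (9) for $t=0$ and $t=2\tau$. Then

$$
\|x\|_*^2=\tfrac12G_0(x)+\tfrac12G_1(x)+|Yx|^2 .
$$

So $Y$ and, by the Cauchy–Schwarz inequality, the bilinear forms of $G_0$ and $G_1$ are bounded for $\|\cdot\|_*$. Hence all the data extend. The extension of $T_0+\tau S$ equals $\|x\|_*^2-2|Yx|^2$, which is Legendre by (2).

The extended optimal value is clearly at most $\varphi(\omega_t)$. Conversely, let $\hat x\in\widehat{\mathcal H}$ be feasible, and let $x_n\in\mathcal H$ converge to it. The finite-dimensional space $Y(\mathcal H)$ is closed, so it contains $Y\hat x$. Take a linear right inverse $R:Y(\mathcal H)\to\mathcal H$ of $Y$, and put $x_n'=x_n+R(Y\hat x-Yx_n)$. Then $x'_n\to\hat x$ and $Yx_n'=Y\hat x$. By (9) the constraints depend only on $Yx$, so $x_n'\in F(\omega_t)$. Finally, $f(x_n',\omega_t)\to f(\hat x,\omega_t)$. □

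When $\varphi(\omega_0)$ is finite, the *slope* of a feasible rational curve is

$$
\operatorname{sl}(x(\cdot))=\lim_{t\downarrow0}\frac{f(x(t),\omega_t)-\varphi(\omega_0)}t\in[-\infty,+\infty].
$$

The limit exists because the quotient is rational. The following is the usual linearization argument (compare [3, Section 4.3] and [5, Proposition 2.1]).

**Proposition 2.1.** *Let $\varphi(\omega_0)$ be finite and let the Slater condition hold. A feasible rational curve in $\mathcal H$ with no pole and with slope $a<+\infty$ satisfies*

$$
x(0)\in\mathrm{Sol}(QP_{\omega_0}),\qquad \max_{\lambda\in\Lambda(x(0),\omega_0)}L(x(0),\lambda,d)\le a .
$$

*Moreover, $\Phi(d)$ is the infimum of the slopes of the feasible rational curves in $\mathcal H$ with no pole. If a solution exists, then $\Phi(d)<+\infty$.*

*Proof.* For a solution $x$ with active index set $I(x)$, consider

$$
\min_h\ \langle T_0x+c_0,h\rangle+f(x,d)\quad\text{s.t.}\quad\langle c_i,h\rangle+g_i(x,d)\le0,\quad i\in I(x).\tag{$PL_d$}
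$$

Only finitely many inner products with $h$ occur, so this is an ordinary linear program. Large multiples of $\bar x-x$ are feasible for it. Its dual maximizes $L(x,\lambda,d)$ over $\Lambda(x,\omega_0)$, which is nonempty by Farkas' lemma. Hence both problems have solutions, and their values agree.

Let $x(t)=x+th+O(t^2)$ be feasible with slope $a<+\infty$. Letting $t\downarrow0$ shows that $x$ is a solution. The terms of first order show that $h$ is feasible for $(PL_d)$, with objective value $a$. This gives the first assertion.

Conversely, let $x$ be a solution, let $h$ solve $(PL_d)$, and let $\varepsilon>0$. The curve $x+t(h+\varepsilon(\bar x-x))$ is feasible. Its slope tends to the value of $(PL_d)$ as $\varepsilon\downarrow0$. □

## 3. Main results

**Theorem 3.1.** *Let $\omega_0,d\in\Omega$ and suppose that $\varphi(\omega_0)$ is finite.*

*a) The derivative $\varphi'(\omega_0,d)$ exists in $[-\infty,+\infty]$.*

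*b) It equals $-\infty$ if and only if $\liminf_{t\downarrow0}\varphi(\omega_t)<\varphi(\omega_0)$. In that case $\limsup_{t\downarrow0}\varphi(\omega_t)<\varphi(\omega_0)$ as well.*

*c) If $d$ is admissible, in particular if the derivative is finite, then*

$$
\varphi'(\omega_0,d)=\inf\{\operatorname{sl}(x(\cdot)):x(\cdot)\text{ is a feasible rational curve in }\widehat{\mathcal H}\},\tag{10}
$$

*and the infimum is attained when it is finite. If $T_0+\tau S$ is Legendre on $\mathcal H$ for some $\tau>0$, the same holds with $\mathcal H$ in place of $\widehat{\mathcal H}$.*

*d) Let $k\ge1$, and suppose that $\varphi(\omega_t)=P(t)+o(t^{k-1})$ as $t\downarrow0$ for a polynomial $P$ of degree less than $k$. Then*

$$
a_k=\lim_{t\downarrow0}\frac{\varphi(\omega_t)-P(t)}{t^k}
$$

*exists. It lies in $(-\infty,+\infty]$ if $k$ is odd, and in $[-\infty,+\infty)$ if $k$ is even.*

*Proof.* If $d$ is not admissible, Lemma 2.4 a) gives a) and b) and excludes the hypothesis of d). So let $d$ be admissible. By Lemma 2.4 c) we may work in $\widehat{\mathcal H}$, where Lemma 2.3 b) applies. If $T_0+\tau S$ is Legendre on $\mathcal H$, we may equally work in $\mathcal H$.

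*Existence of the limits.* Let $P$ be any polynomial, let $k\ge1$, and put $\Delta(t)=(\varphi(\omega_t)-P(t))/t^k$. Let $a>\liminf_{t\downarrow0}\Delta(t)$ be real. There are $t_n\downarrow0$ and feasible points $x_n$ with $f(x_n,\omega_{t_n})<P(t_n)+at_n^k$. Lemma 2.3 b), with $\mu_n=0$ and $j=k$, gives a feasible rational curve such that

$$
\varphi(\omega_t)\le f(x(t),\omega_t)<P(t)+at^k+\kappa t^{2k+2}\quad\text{for small }t.\tag{11}
$$

Hence $\limsup\Delta(t)\le a$. Therefore $\Delta(t)$ has a limit in $[-\infty,+\infty]$. This proves a) and the existence of $a_k$.

For $k=1$ and $P=\varphi(\omega_0)$, the curve in (11) has slope at most $a$. Every feasible curve has slope at least $\varphi'(\omega_0,d)$. This proves (10).

*Odd orders.* Let $k=2j+1$ and suppose that $\Delta(t)\to-\infty$. We can then choose $(t_n,\mu_n)$ of type (I) with $\varphi(\omega_{t_n})<P(t_n)+\mu_nt_n^{2j}$. Lemma 2.3 b) gives

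$$
\varphi(\omega_t)<P(t)-t^{2j}/\kappa\quad\text{for small }t.
$$

This is incompatible with the hypothesis of d), so $a_k>-\infty$ there. For $j=0$ and $P=\varphi(\omega_0)$, it shows that $\varphi'(\omega_0,d)=-\infty$ implies $\limsup\varphi(\omega_t)<\varphi(\omega_0)$. Conversely, if $\liminf\varphi(\omega_t)<\varphi(\omega_0)$, the difference quotient has lower limit $-\infty$, hence limit $-\infty$ by a). This proves b).

*Even orders.* Let $k=2j+2$ and $\varphi(\omega_t)=P(t)+o(t^{2j+1})$. Take $t_n\downarrow0$ and put

$$
\mu_n=t_n^{-2j}\big(\varphi(\omega_{t_n})-P(t_n)\big)+t_n^2 .
$$

This sequence is of type (II), and $\varphi(\omega_{t_n})<P(t_n)+\mu_nt_n^{2j}$. Lemma 2.3 b) gives a feasible rational curve with $f(x(t),\omega_t)<P(t)+\kappa t^k$ for small $t$. So $a_k\le\kappa$.

Finally, let $\varphi'(\omega_0,d)$ be finite. The last argument, with $k=2$ and $P(t)=\varphi(\omega_0)+t\varphi'(\omega_0,d)$, gives a curve attaining the infimum in (10). □

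We now determine when (10) reduces to the classical formula.

**Theorem 3.2.** *Let $\varphi(\omega_0)$ be finite and let the Slater condition hold.*

*a) We have $\varphi'(\omega_0,d)\le\Phi(d)$. If $(QP_{\omega_0})$ has a solution, then $\varphi'(\omega_0,d)$ is finite if and only if $\liminf_{t\downarrow0}\varphi(\omega_t)\ge\varphi(\omega_0)$.*

*b) If $d$ is admissible, then*

$$
\Phi(d)=\inf\Big\{\liminf_{n\to\infty}\frac{f(x_n,\omega_{t_n})-\varphi(\omega_0)}{t_n}\ :\ t_n\downarrow0,\ x_n\in F(\omega_{t_n}),\ \sup_n\|x_n\|<\infty\Big\}.\tag{12}
$$

*Thus, for admissible $d$, formula (1) holds if and only if for each real $a>\varphi'(\omega_0,d)$ there are $t_n\downarrow0$ and a bounded sequence $x_n\in F(\omega_{t_n})$ with $f(x_n,\omega_{t_n})\le\varphi(\omega_0)+at_n$.*

*c) In particular, (1) holds whenever, for some $t_n\downarrow0$, there is a bounded sequence $x_n\in F(\omega_{t_n})$ with $f(x_n,\omega_{t_n})\le\varphi(\omega_{t_n})+o(t_n)$.*

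*Proof.* Part a) follows from Proposition 2.1 and Theorem 3.1 a), b).

b) A curve with no pole is bounded for small $t$. By Proposition 2.1, the right side of (12) is therefore at most $\Phi(d)$.

For the converse, suppose that $x_n\in F(\omega_{t_n})$, $\|x_n\|\le M$ and $f(x_n,\omega_{t_n})<\varphi(\omega_0)+at_n$. We must show that $\Phi(d)\le a$.

Take $\tau$ and $Y$ as in (9), and let $\varepsilon>0$. Modify the problem by replacing $S$ with $S+\varepsilon I$ and adding the finitely many linear constraints $\pm(Yx)_i\le\|Y\|M$. The points $x_n$ remain feasible. By (9) and (2), $T_0+\tau(S+\varepsilon I)$ is Legendre on $\mathcal H$. Apply Lemma 2.3 b) to the modified problem, with $j=0$ and $\mu_n=0$. It gives a feasible rational curve in $\mathcal H$ such that, for small $t$, $Yx(t)$ is bounded and

$$
f(x(t),\omega_t)+\tfrac12\varepsilon t\|x(t)\|^2<\varphi(\omega_0)+\big(a+\tfrac12\varepsilon M^2\big)t+\kappa t^2 .
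$$

By (9), $f(x(t),\omega_t)\ge-\frac12|Yx(t)|^2-(1+t)|Yx(t)|$, which is bounded below. So $t\|x(t)\|^2$ is bounded. A pole would make this quantity grow at least like $1/t$. Hence the curve has no pole, and Proposition 2.1 gives $\Phi(d)\le a+\frac12\varepsilon M^2$. Letting $\varepsilon\downarrow0$ proves (12). The equivalence follows from (12) and a).

c) The hypothesis makes $\varphi(\omega_{t_n})$ finite. So $d$ is admissible by Lemma 2.4 a), and b) applies. □

The next result gives a condition on the data that ensures (1).

**Corollary 3.1.** *Suppose that $(QP_{\omega_0})$ has a solution, that the Slater condition holds, and that $T_0+\tau S$ is Legendre for some $\tau>0$. Suppose also that for each nonzero $v\in0^+F$ with $\langle v,T_0v\rangle=0$ there is $\nu\in\mathbb R^m_+$ such that*

$$
T_0v+\sum_{i=1}^m\nu_ic_i=0,\qquad\langle c_0,v\rangle+\sum_{i=1}^m\nu_i\alpha_i\ge0,\qquad\tfrac12\langle v,Sv\rangle+\sum_{i=1}^m\nu_i\langle e_i,v\rangle>0.\tag{13}
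$$

*Then $\varphi'(\omega_0,d)$ is finite and (1) holds, with the infimum and the supremum attained.*

*Proof.* We claim that a feasible rational curve along which $f(x(t),\omega_t)$ is bounded above has no pole. Suppose instead that $x(t)=t^{-k}y(t)$, where $k\ge1$, $y(t)=v+tw+O(t^2)$ and $v\neq0$.

The leading terms give $v\in0^+F$ and $\langle v,T_0v\rangle\le0$. Since $\varphi(\omega_0)$ is finite, $\langle v,T_0v\rangle=0$. Take $\nu$ as in (13). By feasibility,

$$
t^{2k}f(x(t),\omega_t)\ge\tfrac12\langle y,(T_0+tS)y\rangle+t^k\langle c_0+te_0,y\rangle+\sum_i\nu_i\big(\langle c_i+te_i,y\rangle+t^k(\alpha_i+t\beta_i)\big).
$$

By the first relation in (13), the right side vanishes at $t=0$, and $w$ drops out of its coefficient of $t$. That coefficient is the third expression in (13), plus the second one if $k=1$. It is positive, so $f(x(t),\omega_t)\to+\infty$. This contradiction proves the claim.

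Theorem 3.1 c), applied in $\mathcal H$, and Proposition 2.1 now give (1), with $\Phi(d)<+\infty$.

Suppose that $\varphi'(\omega_0,d)=-\infty$. By Theorem 3.1 b) and Lemma 2.3 b), there are a constant $P<\varphi(\omega_0)$ and a feasible rational curve with $f(x(t),\omega_t)<P+\kappa t^2$. This curve has no pole. So $x(0)\in F(\omega_0)$ and $f(x(0),\omega_0)\le P$, which is impossible.

Hence the derivative is finite. Attainment follows from Theorem 3.1 c) and Proposition 2.1. □

**Corollary 3.2.** *Let $T_0$ be Legendre and let (i) and (ii) hold. Then $\varphi$ is finite and Lipschitz near $\omega_0$, it is Hadamard directionally differentiable at $\omega_0$, and (1) holds for every $d$. Thus assumption (A) can be deleted from [5, Theorem 3.1].*

*Proof.* There are a bounded neighbourhood $U$ of $\omega_0$ and constants $M,\delta>0$ such that, for all $\omega\in U$, we have $g_i(\bar x,\omega)\le-\delta$ for all $i$, and

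$$
x\in F(\omega),\quad f(x,\omega)\le f(\bar x,\omega)\quad\Longrightarrow\quad\|x\|\le M .
$$

Otherwise there would be such points $x_n$, for parameters tending to $\omega_0$, with $\|x_n\|\to\infty$. By (L2), a weak cluster point $v$ of $x_n/\|x_n\|$ would be a nonzero element of $0^+F$ with $\langle v,T_0v\rangle\le0$, contrary to (ii).

So $\varphi$ is finite on $U$, and $(QP_{\omega_0})$ has a solution by weak lower semicontinuity.

Let $\omega,\omega'\in U$, and let $x\in F(\omega)$ with $\|x\|\le M$. Then $g_i(x,\omega')\le\eta:=(M+1)\|\omega-\omega'\|$. Hence $x+\frac\eta{\eta+\delta}(\bar x-x)\in F(\omega')$. Since $f$ is Lipschitz on bounded sets, $\varphi(\omega')\le\varphi(\omega)+C\|\omega-\omega'\|$ for a constant $C$ independent of $\omega$ and $\omega'$.

By (L1), $T_0+\tau S$ is Legendre for small $\tau$. Condition (13) is vacuous by (ii). So Corollary 3.1 applies to every $d$. For a locally Lipschitz function, directional derivatives are Hadamard derivatives. □

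**Remark 3.1.** Corollary 3.1 covers Tikhonov regularization of arbitrary nonconvex problems that have a solution and a Slater point. Let $S\ge\gamma I$ with $\gamma>0$, and let $e_1=\dots=e_m=0$. Since $T_0$ has finite index, $T_0+\tau S$ is Legendre. If $v\in0^+F$ and $\langle v,T_0v\rangle=0$, boundedness below gives $\langle T_0v,x\rangle\ge-\langle c_0,v\rangle$ on $F(\omega_0)$. Linear programming duality then yields $\nu\ge0$ satisfying the first two relations in (13). The third is immediate for $v\ne0$.

**Remark 3.2.** Infinite values cannot be avoided in Theorem 3.1. If $T_0$ is not Legendre, then $T_0-tI$ has infinite index for all $t>0$, by (2) and the proof of Lemma 2.4 b). So $\varphi'(\omega_0,d)=-\infty$ for $d=(-I,0,\dots,0)$.

We close with three examples. In the first two, the only constraint is $-1\le0$ and only the operator is perturbed.

**Example 3.1** (the infinite values allowed in Theorem 3.1 d) occur). Let $\mathcal H=L^2(0,1)$, $(T_0x)(s)=sx(s)$, $S=I$ and $c_0(s)=-s^{(2k-1)/4}$, where $k\ge1$. Dividing $s^k$ by $s+t$ gives

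$$
\varphi(\omega_t)=-\frac12\int_0^1\frac{s^{k-1/2}}{s+t}\,ds=P(t)+(-1)^{k+1}\,t^{k-1/2}\arctan\big(t^{-1/2}\big),
$$

where $P$ is a polynomial of degree $k-1$. So $a_k=+\infty$ for odd $k$, and $a_k=-\infty$ for even $k$.

**Example 3.2** (the completion in (10) is needed). Let $\mathcal H=\ell^2$, $T_0=\operatorname{diag}(k^{-2})$, $x^0=(1,0,0,\dots)$ and $c_0=-T_0x^0$. Let $\langle x,Sx\rangle=\langle a,x\rangle^2$, where $a=(1/k)_{k\ge1}$. Then

$$
f(x,\omega_t)=\varphi(\omega_0)+\tfrac12\langle x-x^0,T_0(x-x^0)\rangle+\tfrac t2\langle a,x\rangle^2 .
$$

At $x=x^0-\frac1n(1,2,\dots,n,0,\dots)$ this equals $\varphi(\omega_0)+\frac1{2n}$. Hence $\varphi(\omega_t)=\varphi(\omega_0)$ for $t\ge0$, and $\varphi'(\omega_0,d)=0$.

However, $x^0$ is the only solution, so $\Phi(d)=\frac12$. Every rational curve in $\mathcal H$ has slope $\frac12$ or $+\infty$. Conditions (i)–(iii) hold, so they do not imply (1) without the Legendre property. The operator $S$ is singular with respect to $T_0$ in the sense of Ando [1].

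**Example 3.3** (one convex quadratic constraint can destroy existence). Let $s_k=100^{-k}$ for $k\ge1$. For $(x,\xi,\eta)\in\ell^2\times\mathbb R^2$ consider the convex problem

$$
\min\ \frac12\sum_k s_k^2x_k^2+t\sum_k\sqrt{s_k}\,x_k+\frac t2\eta\qquad\text{s.t.}\qquad t\xi-\eta\le0,\quad\|x\|^2-\xi\le0 .
$$

Its data are affine in $t$. At $t=0$ it has a Slater point, a solution and the value $\psi(0)=0$. For $t>0$ it is optimal to take $\eta=t\|x\|^2$, so the value $\psi(t)$ satisfies

$$
\frac{\psi(t)}t=-\frac12\sum_k\frac{ts_k}{s_k^2+t^2}.
$$

At $t=s_j$ this is at most $-1/4$. Each summand is at most $\min\{t/s_k,s_k/t\}$, so at $t=s_j/10$ the quotient is at least $-10/99$. Thus it has no limit.

The quadratic constraint is equivalent to the linear constraints $2\langle y,x\rangle-\|y\|^2\le\xi$, with $y$ in a countable dense set. The same $\psi$ also arises, without constraints, from the operator $\operatorname{diag}(s_k^2)+t^2I$ and the linear term $t\sum_k\sqrt{s_k}\,x_k$. So Theorem 3.1 a) extends neither to countably many linear constraints nor to parabolic paths of parameters.

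## 4. Conclusions

For quadratic programs with finitely many linear constraints on a Hilbert space, finiteness of the optimal value alone guarantees a directional derivative in $[-\infty,+\infty]$ along every ray. When the derivative is finite, it is the least slope of a feasible rational curve in a completion of the space. Under the Slater condition, and for admissible directions, the classical min–max expression is the infimum of the slopes of bounded feasible sequences. The Legendre and recession hypotheses of [5] therefore serve to make the derivative finite and equal to that expression. They are not needed for its existence.
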